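# Robust utility maximization under a least favorable measure: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schied showed that, in a complete market, maximizing a robust utility functional reduces to maximizing expected utility under a least favorable measure $Q_0$, provided that such a measure exists and is equivalent to the pricing measure. We give a short proof for all increasing and strictly concave utility functions on $(0,\infty)$. It rests on a supporting line of a concave function of one variable and on monotone convergence, and needs neither rearrangements nor a minimax theorem. The two problems always have the same value. If this value is finite, they have the same solutions, possibly none. If it is infinite, they have a common solution, but an example shows that their sets of solutions can differ.

## 1 Introduction

An investor who is unsure about the law of market prices may follow Gilboa and Schmeidler [6] and rank payoffs $H$ by the robust utility

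$$\inf_{Q\in\mathcal Q}E_Q[U(H)],$$

where $\mathcal Q$ is a set of probability measures. Schied [14, Theorem 2.2] proved that, in a complete market, the resulting investment problem is equivalent to a standard one as soon as $\mathcal Q$ contains a least favorable measure $Q_0$ equivalent to the pricing measure $\widehat P$. The notion comes from the work of Huber and Strassen [7] in robust statistics.

One case is easy. Let $\pi=d\widehat P/dQ_0$, and suppose that the $Q_0$-problem has a solution of the classical form $(U')^{-1}(y\pi)$. For a decreasing function of $\pi$ the worst model is $Q_0$, so this payoff also solves the robust problem [14, Section 4]. But the theorem does not assume that $U$ is smooth or that a solution exists, and existence can fail even when the value is finite [9], [10].

For the general case, Schied improves an arbitrary payoff by rearranging it against $\pi$. This takes quantile functions, an averaging over the atoms of $\pi$, the conditional Jensen inequality, and the Hardy-Littlewood inequality with its case of equality. Bernard, Junike, Lux and Vanduffel [4] carry the quantile method over to other preferences, assuming that $\pi$ has a continuous law. A second route is the robust duality theory of Schied and Wu [15], extended to nonsmooth utilities by Bahchedjioglou and Shevchenko [3]. It relies on a minimax theorem, and on convexity and closedness of $\mathcal Q$.

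In this note, no payoff is rearranged. We restrict the $Q_0$-problem to decreasing functions of $\pi$ and take the slope $y$ of a supporting line to the *restricted* value function. The truncated pointwise maximizers of $U(z)-y\pi z$ belong to the restricted class, so the supporting line bounds their Lagrangian. In the limit, it bounds the Lagrangian of every payoff. This one inequality identifies the values, and its case of equality identifies the solutions. We never have to solve a budget equation for $y$.

The ingredients are classical. The role of decreasing functions of $\pi$ is taken from [14]. Multipliers as slopes of value functions are textbook material [12], and pointwise maximization of the Lagrangian appears in Aumann and Perles [2] and Cox and Huang [5]. Computing the conjugate of a value function from bounded payoffs by monotone convergence is a device of Kramkov and Schachermayer [10]; see also Reichlin [13] for nonsmooth and nonconcave $U$. Our contribution is to apply these tools to the restricted problem, which makes the rearrangement unnecessary. I have not found this argument in the literature.

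Section 2 states the theorem, Section 3 gives an example concerning infinite values, and Section 4 contains the proofs.

## 2 Main results

We work in the model of [14]. The bond is constant, and the risky assets form a $d$-dimensional semimartingale $S$ on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ with trivial $\mathcal F_0$. There is exactly one measure $\widehat P\approx P$ under which $S$ is a local martingale. All measures are considered on $\mathcal F_T$.

A *payoff* is an $\mathcal F_T$-measurable random variable $H$ with $0\le H<\infty$ a.s. As in [14], the market enters only through the following standard fact:

> A payoff $H$ is the terminal value of a nonnegative wealth process $X=X_0+\int\xi\,dS$ with $X_0\le x$ if and only if $\widehat E[H]\le x$.

Necessity is the supermartingale property of nonnegative stochastic integrals [1], and sufficiency is martingale representation [8, Chapter XI]. We may therefore optimize over payoffs. We take $x>0$, since no payoff is affordable for $x<0$, and only $H=0$ is affordable for $x=0$.

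Let $U:(0,\infty)\to\mathbb R$ be increasing and strictly concave, and define $U(0)$ and $U(\infty)$ as limits. Let $\mathcal Q$ be any set of probability measures $Q\ll P$. The words "increasing" and "decreasing" are meant in the weak sense.

**Definition 2.1** *A measure $Q_0\in\mathcal Q$ with $Q_0\approx\widehat P$ is* least favorable *if its density $\pi=d\widehat P/dQ_0$ satisfies*

$$Q[\pi\le t]\ge Q_0[\pi\le t]\qquad\text{for all }Q\in\mathcal Q\text{ and }t>0.\tag{1}$$

We choose $\pi$ with values in $(0,\infty)$, write $E_0$ for $E_{Q_0}$, and put

$$J(H):=\inf_{Q\in\mathcal Q}E_Q[U(H)],\qquad J_0(H):=E_0[U(H)].$$

In [14], a payoff is admissible only if $\sup_{Q\in\mathcal Q}E_Q[U(H)^-]<\infty$. We set $J(H):=-\infty$ if this condition fails, and likewise $J_0(H):=-\infty$ if $E_0[U(H)^-]=\infty$. Admitting such payoffs changes neither values nor solutions, because the constant payoff $x$ does better.

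The *robust problem* and the *standard problem* have the value functions

$$u(x):=\sup\{J(H)\mid\widehat E[H]\le x\},\qquad u_0(x):=\sup\{J_0(H)\mid\widehat E[H]\le x\}.$$

A *solution* is a payoff that attains the supremum. Let $\mathcal D$ be the convex set of payoffs that are a.s. equal to $f(\pi)$ for some decreasing $f:(0,\infty)\to[0,\infty]$, and define

$$w(x):=\sup\{J_0(H)\mid H\in\mathcal D,\ \widehat E[H]\le x\}.$$

We can now state Schied's theorem, with the meaning of "equivalent" spelled out.

**Theorem 2.2** *Let $Q_0\approx\widehat P$ be a least favorable measure in $\mathcal Q$, and let $x>0$.*

(a) *We have $u(x)=u_0(x)=w(x)$, and every solution of the robust problem solves the standard problem.*

(b) *If the common value is finite, the two problems have the same solutions. Up to null sets there is at most one, and it belongs to $\mathcal D$.*

(c) *If the common value is infinite, the two problems have a common solution in $\mathcal D$.*

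In particular, one problem is solvable exactly when the other one is. Finiteness is not mentioned in the statement of [14, Theorem 2.2], but Example 3.1 shows that it cannot be omitted from (b).

The proof also yields a duality formula. For $p\ge0$, let

$$V(p):=\sup_{z>0}\,[U(z)-pz],\qquad I(p):=\sup\{z>0\mid U'_+(z)>p\}\in[0,\infty],$$

where $U'_+$ is the right derivative and $\sup\emptyset:=0$. Both functions are decreasing.

**Corollary 2.3** *In the situation of Theorem 2.2* (b),

$$u(x)=\min_{y\ge0}\Big(\inf_{Q\in\mathcal Q}E_Q[V(y\pi)]+xy\Big).$$

*If a solution exists, it equals $I(y\pi)$ for a minimizing $y$.*

## 3 An example

When the value is infinite, expected utility cannot distinguish among the payoffs that attain it. This has the following effect.

**Example 3.1** Let $S$ be a Brownian motion under $P=\widehat P$, with its augmented filtration. Choose an $\mathcal F_T$-measurable random variable $N$ with $\widehat P[N=k]=7\cdot8^{-k}$ for $k\ge1$, and an independent event $A\in\mathcal F_T$ with $\widehat P[A]=1/2$. Put

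$$dQ_0:=\tfrac17\,4^N\,d\widehat P,\qquad Q_1:=Q_0[\,\cdot\mid A^c],\qquad\mathcal Q:=\{Q_0,Q_1\}.$$

The event $\{N=k\}$ has probability $2^{-k}$ under both measures. Hence $\pi=7\cdot4^{-N}$ has the same law under both, and $Q_0$ is least favorable.

Take $U(z)=\sqrt z$ and $x=7/2$. The payoff $H=4^N1_A$ has price $x$, and

$$J_0(H)=\tfrac12\sum_{k\ge1}2^{-k}2^k=\infty,\qquad J(H)=E_{Q_1}\big[\sqrt H\,\big]=0<U(x).$$

Thus $H$ solves the standard problem but not the robust one. Moreover, $(4^N+1_A)/3$ has price $5/2$ and infinite robust utility, so it is a robust solution outside $\mathcal D$. Hence [14, Proposition 4.1 (b)] must also be read for finite values. ◇

## 4 Proof of Theorem 2.2

Condition (1) is used only in the following lemma. It is the usual property of stochastic dominance (compare [14, Proposition 3.1]), and we include its proof.

**Lemma 4.1** *For every decreasing $g:(0,\infty)\to[-\infty,\infty]$ and every $Q\in\mathcal Q$,*

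$$E_Q[g(\pi)^+]\ge E_0[g(\pi)^+]\qquad\text{and}\qquad E_Q[g(\pi)^-]\le E_0[g(\pi)^-].$$

*In particular, $J=J_0$ on $\mathcal D$.*

**Proof:** For $s\in\mathbb R$, the set $\{g>s\}$ is empty or an increasing union of intervals $(0,t]$. So (1) gives $Q[g(\pi)>s]\ge Q_0[g(\pi)>s]$. Integrate this inequality over $s>0$, and the inequality for the complementary events over $s<0$. For the last assertion, take $g=U\circ f$. □

Since $J\le J_0$ for all payoffs, the lemma shows that

$$w(x)\le u(x)\le u_0(x).\tag{2}$$

The next proposition closes this chain.

**Proposition 4.2** *Suppose that $w(x)<\infty$. Then there is $y\ge0$ such that every payoff $H$ with $\widehat E[H]\le x$ satisfies $J_0(H)\le w(x)$, with equality only if $H=I(y\pi)$ a.s.*

**Proof:** The function $w$ is increasing, and $w\ge U>-\infty$. It is concave because $\mathcal D$ is convex and $U$ is concave. Being finite at $x$, it is finite on $(0,\infty)$ and has a supporting line at $x$. That is, for some $y\ge0$,

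$$w(z)-yz\le w(x)-yx\qquad\text{for all }z>0.\tag{3}$$

By strict concavity, $z\mapsto U(z)-pz$ increases strictly to the left of $I(p)$ and decreases strictly to its right. Therefore

$$H_n:=\big(I(y\pi)\vee\tfrac1n\big)\wedge n$$

maximizes $U(z)-y\pi z$ over $z\in[1/n,n]$. As $I$ is decreasing, $H_n$ belongs to $\mathcal D$. Applying (3) with $z=\widehat E[H_n]$ gives

$$E_0[U(H_n)-y\pi H_n]=J_0(H_n)-y\widehat E[H_n]\le w(x)-yx.$$

The integrands on the left increase to $V(y\pi)$, starting from the integrable random variable $U(1)-y\pi$. By monotone convergence, $E_0[V(y\pi)]\le w(x)-yx$.

Now let $\widehat E[H]\le x$, and assume without loss of generality that $J_0(H)>-\infty$. Then

$$J_0(H)-yx\ \le\ E_0[U(H)-y\pi H]\ \le\ E_0[V(y\pi)]\ \le\ w(x)-yx.\tag{4}$$

Hence $J_0(H)\le w(x)$. If equality holds, all terms in (4) are equal and finite. Then $H$ a.s. maximizes $U(z)-y\pi z$ over $z\ge0$, and the only possible maximizer is $I(y\pi)$. □

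**Proof of Theorem 2.2:** (a) We have $u_0(x)\le w(x)$, by Proposition 4.2 if $w(x)<\infty$ and trivially otherwise. So equality holds in (2). A robust solution $H$ satisfies $J_0(H)\ge J(H)=u_0(x)$, and thus solves the standard problem.

(b) By Proposition 4.2, a solution $H$ of the standard problem equals $I(y\pi)$. It is therefore unique and lies in $\mathcal D$. Lemma 4.1 gives $J(H)=J_0(H)=u(x)$.

(c) Choose $G_k\in\mathcal D$ with $\widehat E[G_k]\le x$ and $J_0(G_k)\ge4^k$. Put $\lambda_k:=2^{-k-1}$ and $H:=x/2+\sum_{k\ge1}\lambda_kG_k$. Then $\widehat E[H]\le x$ and $H\in\mathcal D$. Since $H\ge(1-\lambda_k)x/2+\lambda_kG_k$ for each $k$,

$$J(H)=J_0(H)\ge(1-\lambda_k)U(x/2)+\lambda_k4^k\longrightarrow\infty.$$

So $H$ solves both problems. □

**Proof of Corollary 2.3:** For each $y\ge0$ we have $V(y\pi)\ge U(1)-y\pi$, so $V(y\pi)^-$ is $Q_0$-integrable. Lemma 4.1 then gives $\inf_{Q\in\mathcal Q}E_Q[V(y\pi)]=E_0[V(y\pi)]$. The first two inequalities in (4) hold for every $y\ge0$, whence $u(x)=u_0(x)\le E_0[V(y\pi)]+xy$. The third shows that equality holds for the $y$ of Proposition 4.2, which also gives the form of the solution. □

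**Remark 4.3** The improvement that is obtained by rearrangement in [14, Proposition 4.1 (a)] now follows from the theorem: if $\widehat E[H]\le x$, there is $\widetilde H\in\mathcal D$ with $\widehat E[\widetilde H]\le x$ and $J(\widetilde H)\ge J_0(H)\ge J(H)$. If $J_0(H)<w(x)$, this holds by the definition of $w$ and Lemma 4.1. Otherwise $H$ solves the standard problem, and (b) or (c) provides $\widetilde H$. ◇

## References

[1] Ansel, J.-P., Stricker, C. *Couverture des actifs contingents et prix maximum*. Ann. Inst. H. Poincaré Probab. Statist. 30, 303–315 (1994).

[2] Aumann, R. J., Perles, M. *A variational problem arising in economics*. J. Math. Anal. Appl. 11, 488–503 (1965).

[3] Bahchedjioglou, O., Shevchenko, G. *Minimax identity with robust utility functional for a non-concave utility*. arXiv:2207.04853 (2022).

[4] Bernard, C., Junike, G., Lux, T., Vanduffel, S. *Cost-efficient payoffs under model ambiguity*. arXiv:2207.02948, version of August 2023.

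[5] Cox, J. C., Huang, C.-F. *Optimal consumption and portfolio policies when asset prices follow a diffusion process*. J. Econ. Theory 49, 33–83 (1989).

[6] Gilboa, I., Schmeidler, D. *Maxmin expected utility with non-unique prior*. J. Math. Econ. 18, 141–153 (1989).

[7] Huber, P., Strassen, V. *Minimax tests and the Neyman-Pearson lemma for capacities*. Ann. Statist. 1, 251–263 (1973).

[8] Jacod, J. *Calcul stochastique et problèmes de martingales*. Lecture Notes in Mathematics 714. Berlin: Springer (1979).

[9] Jin, H., Xu, Z. Q., Zhou, X. Y. *A convex stochastic optimization problem arising from portfolio selection*. Math. Finance 18, 171–183 (2008).

[10] Kramkov, D., Schachermayer, W. *The asymptotic elasticity of utility functions and optimal investment in incomplete markets*. Ann. Appl. Probab. 9, 904–950 (1999).

[11] Föllmer, H., Schied, A., Weber, S. *Robust preferences and robust portfolio choice*. In: Mathematical Modelling and Numerical Methods in Finance, 29–88. Elsevier (2009). A survey of the field.

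[12] Luenberger, D. G. *Optimization by Vector Space Methods*. New York: Wiley (1969).

[13] Reichlin, C. *Utility maximization with a given pricing measure when the utility is not necessarily concave*. Math. Financ. Econ. 7, 531–556 (2013).

[14] Schied, A. *Optimal investments for robust utility functionals in complete market models*. Math. Oper. Res. 30, 750–764 (2005). Statements and their numbers are quoted from the preprint of March 19, 2004.

[15] Schied, A., Wu, C.-T. *Duality theory for optimal investments under model uncertainty*. Statist. Decisions 23, 199–217 (2005).
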